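\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[left=1.25in,right=1.25in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\mscl}{\mathrm{mscl}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\cvd}{\rightsquigarrow}

\begin{document}

\title{A Short Proof of the Oracle Properties for Subsampled Rare-events Data
with Sparse Models}
\author{Claude}
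\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keeping every one and only a fraction of the zeros is a standard way to fit
models to massive rare-events data. Wang, Wang, Zhang and Zhang (2026) justify
it for sparse models by an oracle theorem for the inverse probability weighted
(IPW) adaptive lasso, from which they derive a scale-invariant optimal sampling
function. We give a short proof of this theorem. One strong convexity
inequality compares the estimator with an explicit sum of independent vectors,
and both selection consistency and asymptotic normality are read off from the
comparison. The same lines cover the maximum sampled conditional likelihood
(MSCL) estimator. The theorem does not hold in the whole generality in which it
is printed. We give counterexamples with weak signals, with as many active
variables as the square root of the number of ones, and with a nonconcave
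likelihood, and we prove the theorem with the corresponding corrections.
\end{abstract}

\section{Introduction}\label{sec:intro}

In rare-events data, a binary response equals one for only a tiny share of the
observations. The ones carry most of the information \citep{wang2020}, so most
zeros can be discarded before a model is fitted. The resulting bias is removed
either by inverse probability weighting or by an offset in the log odds
\citep{wang2021}. For sparse models, \citet{wang2024} combined both corrections
with the adaptive lasso of \citet{zou2006}. The extended version by
\citet{wwzz}, called WWZZ below, lets the numbers of covariates and of active
covariates diverge. Its Theorem~1 states the oracle properties of the IPW
adaptive lasso, its Theorem~2 deduces a scale-invariant optimal sampling
function, and its Theorem~3 is the analogue of Theorem~1 for the MSCL
estimator. \citet{wang2026si} study a related procedure for single-index models
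in fixed dimension.

The only proof of the oracle theorem that we know is the one in WWZZ, and it has
two stages. The first treats a fixed dimension. It imports a likelihood
expansion from \citet{wang2021}, applies the epi-convergence results of
\citet{geyer1994} and \citet{knight2000}, and expands the score again to obtain
selection consistency. The second stage extends these expansions to diverging
dimensions with scalar, vector and matrix Bernstein bounds, and refers to
\citet{huang2008} and \citet{hjort2011} for the main approximation. Both stages
are then repeated for the MSCL estimator.

Two observations make a shorter proof possible. First, the inverse sampling
probabilities are large, but they enter the score only through their product
with the odds, which is bounded. In this form the two estimators differ by one
bounded factor and can be treated together. Second, the expected linear
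approximation $\tilde u$ of the estimation error is known in advance, and it is
a sum of independent vectors. If $\hat u$ is the error of the estimator
restricted to the true model, strong convexity gives
\[
\|\hat u-\tilde u\|\ \lesssim\
\text{size of the score at $\tilde u$}\ +\ \text{slope of the penalty}.
\]
The score at $\tilde u$ is bounded by computing a second and a fourth moment,
and both oracle properties follow.

Several ingredients are classical. Solving the restricted problem and then
checking the inactive coordinates is the method of \citet{wainwright2009} and
\citet{fanlv2011}; see also \citet{fanli2001}. Comparison with the minimizer of
a quadratic approximation appears in \citet{hjort2011} and in WWZZ, whose
comparison point involves the random Hessian and the penalty. Bounding the
distance to a solution by the gradient at a trial point is the
Newton--Kantorovich idea, developed for M-estimators by
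\citet{kuchibhotla2018}. Our derivative bounds are in the spirit of
\citet{bach2010}, and the square-root threshold for the dimension is familiar
from \citet{portnoy1988}. This paper contributes the following.
\begin{itemize}
\item We prove the oracle properties of the IPW and MSCL estimators in one
argument, for fixed or diverging dimensions. Beyond elementary facts, it uses
only Lindeberg's theorem and one standard maximal inequality.
\item We show that the printed statement is false in several regimes, so no
proof can establish it verbatim. For logistic regression, every rate condition
that we add is matched by a counterexample. For a fixed set of nonzero
coefficients and any number of inactive covariates, we add none.
\item We recover the scale-invariant optimal function in a few lines and
correct a constant in the limit of the prediction error.
\end{itemize}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:ipw} states the
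results for the IPW estimator, Section~\ref{sec:mscl} treats the MSCL
estimator, and Section~\ref{sec:end} discusses what is not covered. The proof
of the oracle properties occupies Sections~\ref{sec:common}--\ref{sec:main} of
the appendix, and the counterexamples are in Appendix~\ref{sec:examples}.

\section{Background and model setup}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, $v^{\otimes2}=vv\tp$, and $\cvd$ for convergence in
distribution. The observations $(x_i,y_i)$, $i=1,\ldots,N$, are independent
copies of $(x,y)$, where
\[
\Pr(y=1\mid x)=p(x;\theta_\rt),\qquad
p(x;\theta)=\frac{e^{g(x;\theta)}}{1+e^{g(x;\theta)}},\qquad
g(x;\theta)=\alpha+f(x;\beta).
\]
Here $\theta=(\alpha,\beta\tp)\tp\in\mathbb{R}^{1+p_N}$, the true value is
$\theta_\rt$, and the model may change with $N$. Events are rare in the sense
that $\alpha_\rt\to-\infty$, and $N_1=N\,\Pr(y=1)$ is the expected number of
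ones. The active set is $\cA=\{j:\beta_{\rt(j)}\ne0\}$, its size is $s_N\ge1$,
and $b_N=\min_{j\in\cA}|\beta_{\rt(j)}|$. A subscript $(\cA)$ keeps the
intercept and the active coordinates. The gradient of $g$ in $\theta$ is
$\dot g$. When their arguments are omitted, $f$ and $\dot g$ are evaluated at
$x$ and the true parameter. Put
\[
\mu=\E(e^f),\qquad M=\E\big\{e^f\dot g_{(\cA)}^{\otimes2}\big\}.
\]

All ones are kept. The zeros are kept independently with probabilities
$\pi_i=\rho\varphi(x_i)\in(0,1]$, where $\rho$ is the sampling rate and
$\E\varphi(x)=1$. Let $\delta_i$ indicate that observation $i$ is kept.

\section{Oracle properties under nonuniform sampling}\label{sec:ipw}

Let $\hat\beta_\pl$ be a pilot estimator, let $\gamma>0$ be fixed, and set
$w_j=|\hat\beta_{\pl(j)}|^{-\gamma}$. For $\lambda_N>0$, the IPW adaptive lasso
maximizes
\begin{equation}\label{eq:obj}
\ell_\rw(\theta)-\lambda_N\sum_{j=1}^{p_N}w_j|\beta_{(j)}|,\qquad
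\ell_\rw(\theta)=\sum_{i=1}^N
\frac{\delta_i\big[y_ig(x_i;\theta)-\log\{1+e^{g(x_i;\theta)}\}\big]}
{y_i+(1-y_i)\pi_i},
\end{equation}
with the convention $\infty\cdot0=0$. The first three assumptions come from
WWZZ.

\begin{assumption}\label{a:reg}
The function $f(x;\cdot)$ is three times continuously differentiable. There is
a constant $C$ such that, for every $N$ and almost every $x$:
(a) each partial derivative of $f(x;\beta)$ of order one, two or three is
bounded by $C$ on $\|\beta-\beta_\rt\|_1\le1/C$;
(b) $e^f\{1+1/\varphi(x)\}\le C$;
(c) the eigenvalues of $M$ lie in $[1/C,C]$.
\end{assumption}

\begin{assumption}\label{a:c}
The ratio $c_N=e^{\alpha_\rt}/\rho$ has a limit $c\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:rate}
For some $c_0>0$ and some sequence $r_N$, the pilot satisfies
$\Pr(\min_{j\in\cA}|\hat\beta_{\pl(j)}|>c_0b_N)\to1$ and
$\max_{j\in\cA^c}|\hat\beta_{\pl(j)}|=O_P(r_N^{-1})$, and
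\[
\frac{\sqrt{\log(2s_N)}}{\sqrt{N_1}\,b_N}
+\frac{\sqrt{N_1\log(2p_N)}}{\lambda_Nr_N^\gamma}
+\frac{\sqrt{s_N}\,\lambda_N}{N_1b_N^{\gamma+1}}\to0.
\]
\end{assumption}

Assumption~\ref{a:reg} spells out the regularity conditions of WWZZ as their
Section~A.2.2 uses them: their envelope $B(x)$ also controls $e^f$, and positive
definiteness is uniform in $N$. We bound the derivatives only entry by entry,
which is the weaker of the two possible readings. A bound on the Euclidean norm
of $\dot g$ would bound the trace of $M$, and (c) would then force $s_N$ to be
bounded. WWZZ ask that their envelope be bounded at all sample points with
probability tending to one. This is the same as an almost sure bound when the
law of the envelope does not change with $N$. Otherwise one conditions each
$x_i$ on the bound, which changes the law of the sample by $o(1)$ in total
variation, and computes population quantities under the conditional law; our
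proof of the oracle properties does not use $\E\varphi=1$. The factors $2$ in
Assumption~\ref{a:rate} only prevent the logarithms from vanishing. We do not
need the lower bound on $\alpha_\rt$ or the further moment conditions on
$\varphi$ imposed in WWZZ.

The last assumption is a correction. Let $\cE\subset\mathbb{R}^{1+p_N}$ be the
subspace of vectors that vanish on $\cA^c$, and let $\cU$ consist of the unit
vectors of $\cE$ and all coordinate vectors. Let $K_N\ge1$ bound the directional
derivatives $|D^2g[v_1,v_2]|$ and $|D^3g[v_1,v_2,v_3]|$ for
$v_1,v_2,v_3\in\cU$ on the set in Assumption~\ref{a:reg}(a). For logistic
regression $K_N=1$, and one can always take $K_N=O(s_N^{3/2})$.

\begin{assumption}\label{a:new}
As $N\to\infty$,
\[
\frac{K_Ns_N}{\sqrt{N_1}}+\frac{K_Ns_N\lambda_N}{N_1b_N^\gamma}
+\frac{\sqrt{s_N}}{(b_Nr_N)^\gamma}\to0.
\]
\end{assumption}

\begin{theorem}\label{thm:ipw}
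Let Assumptions~\ref{a:reg}--\ref{a:new} hold. With probability tending to one,
\eqref{eq:obj} has a strict local maximizer $\hat\theta_\rw$, which is the
unique global maximizer if $\ell_\rw$ is concave, and for which the following
hold.
\begin{enumerate}
\item Selection consistency:
$\Pr(\{j:\hat\beta_{\rw(j)}\ne0\}=\cA)\to1$.
\item Asymptotic normality: if
\begin{equation}\label{eq:bias}
\frac{\sqrt{s_N}\,\lambda_N}{\sqrt{N_1}\,b_N^\gamma}\to0,
\end{equation}
then for all nonrandom unit vectors $e_N\in\mathbb{R}^{1+s_N}$,
\begin{equation}\label{eq:clt}
\sqrt{N_1}\,e_N\tp V_\rw^{-1/2}
\big(\hat\theta_{\rw(\cA)}-\theta_{\rt(\cA)}\big)\cvd\Nor(0,1).
\end{equation}
Here $V_\rw=\mu M^{-1}M_\rw M^{-1}$,
$M_\rw=\E\{he^f\dot g_{(\cA)}^{\otimes2}\}$ and $h=1+ce^f/\varphi(x)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cases}
Let Assumptions~\ref{a:reg}--\ref{a:rate} hold.
\begin{enumerate}
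\item[(a)] Suppose that $s_N$, $b_N$ and $1/b_N$ are bounded and that
$\|\hat\beta_\pl-\beta_\rt\|_\infty=o_P(1)$. Then Theorem~\ref{thm:ipw} holds
without Assumption~\ref{a:new}, and \eqref{eq:bias} is equivalent to the
condition $\sqrt{s_N}\lambda_N/\sqrt{N_1}\to0$ printed in WWZZ.
\item[(b)] Suppose that $f(x;\beta)=x\tp\beta$ and $s_N^2/N_1\to0$. The global
maximizer satisfies part~1 if $\sqrt{s_N}/(b_Nr_N)^\gamma\to0$, and it satisfies
both parts if \eqref{eq:bias} holds.
\end{enumerate}
\end{corollary}

\subsection{Limitation of the original conditions}

Theorem~1 of WWZZ has no Assumption~\ref{a:new}, omits $b_N^\gamma$ from
\eqref{eq:bias}, and concerns the global maximizer for every $f$. The next
result shows why we depart from it. In checking the hypotheses of WWZZ, we read
their derivative bounds as in Assumption~\ref{a:reg}(a). Bounds over all
$\beta$ would exclude logistic regression, which they expressly include.

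\begin{proposition}\label{prop:false}
Each of the following occurs in a model that satisfies
Assumptions~\ref{a:reg}--\ref{a:rate} and the hypotheses of both parts of
Theorem~1 of WWZZ. In (a)--(d) the model is a logistic regression.
\begin{enumerate}
\item[(a)] $p_N=3$, $\lambda_N/(\sqrt{N_1}b_N^\gamma)\to1$, and the limit in
\eqref{eq:clt} is $\Nor(-1,1)$ for some $e_N$.
\item[(b)] $p_N=3$, $b_Nr_N=1/2$, and the probability of selecting $\cA$ tends
to zero.
\item[(c)] $s_N^2/N_1\to1$, \eqref{eq:bias} holds, and the limit in
\eqref{eq:clt} is $\Nor(-1/2,1)$ for some $e_N$.
\item[(d)] $s_N^{2-\epsilon}/N_1\to1$ for any given $\epsilon\in(0,1/2)$,
\eqref{eq:bias} holds, and the probability of selecting $\cA$ tends to zero.
\item[(e)] $p_N=3$, Assumption~\ref{a:new} and \eqref{eq:bias} hold, and no
global maximizer is consistent.
\end{enumerate}
\end{proposition}

Part (b) is an instance of the known need for a weighted irrepresentable
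condition \citep{geer2011}. Parts (c) and (d) come from the bias of maximum
likelihood in high dimensions. They show that the exponent in
$s_N=o(N_1^{1/2})$ cannot be raised in either part of the theorem.

\subsection{Scale-invariant optimal function}

The sampling function proposed in WWZZ minimizes the prediction error
$\mathrm{MSPE}(\hat\theta)=\int\{p(x;\hat\theta)-p(x;\theta_\rt)\}^2
\,\mathrm{d}\Pr_x$. Put $\Omega=\E\{e^{2f}\dot g_{(\cA)}^{\otimes2}\}$ and
$a(x)=e^f\|\Omega^{1/2}M^{-1}\dot g_{(\cA)}\|$.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{a:reg}--\ref{a:new} and \eqref{eq:bias} hold, and let
$s_N$, $M$, $M_\rw$ and $\Omega$ be independent of $N$. Then, with
$Z\sim\Nor(0,I)$,
\[
N_1e^{-2\alpha_\rt}\,\mathrm{MSPE}(\hat\theta_\rw)\cvd
\mu\,Z\tp M_\rw^{1/2}M^{-1}\Omega M^{-1}M_\rw^{1/2}Z.
\]
Subject to $\E\varphi=1$, the mean of the limit is minimized by
$\varphi(x)=a(x)/\E a(x)$.
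\end{theorem}

\begin{remark}
Theorem~2 of WWZZ has $\mu^{-1}$ in place of $\mu$, which does not affect the
minimizer. It also has $p(x;\theta_\rt)$ in place of $e^f$ in $a(x)$. After
normalization, the two functions agree up to a factor $1+O(e^{\alpha_\rt})$.
\end{remark}

\section{Penalized MSCL estimator}\label{sec:mscl}

The penalized MSCL estimator is obtained by replacing $\ell_\rw$ in
\eqref{eq:obj} with
\[
\ell_\mscl(\theta)=\sum_{i=1}^N\delta_i
\big[y_ig(x_i;\theta)-\log\{1+e^{g(x_i;\theta)}/\pi_i\}\big].
\]

\begin{theorem}\label{thm:mscl}
Theorem~\ref{thm:ipw} remains true with $\ell_\mscl$ in place of $\ell_\rw$ and
$V_\mscl=\mu\Lambda^{-1}$ in place of $V_\rw$, where
$\Lambda=\E\{h^{-1}e^f\dot g_{(\cA)}^{\otimes2}\}$.
\end{theorem}

The examples behind Proposition~\ref{prop:false} have $\pi_i=1$, in which case
the two estimators coincide. Theorem~3 of WWZZ therefore needs the same
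corrections.

\section{Conclusion and limitations}\label{sec:end}

The oracle properties of both subsample estimators follow from one comparison
with a linear statistic. The rarity of the events and the sampling design enter
only through a bounded envelope and three conditional moments. The scope of the
result is limited in three ways.
\begin{itemize}
\item We prove a corrected theorem. Proposition~\ref{prop:false} shows that the
corrections cannot be deleted, but not that every design needs them. We have not
shown that the factor $K_N$ or the middle term of Assumption~\ref{a:new} is
necessary. They matter only when $f$ is nonlinear and $s_N$ or $b_N$ is
unbounded.
\item For a nonconcave likelihood, a statement about the global maximizer would
need an identifiability condition, which neither WWZZ nor we impose.
\item Like Theorems~1 and~3 of WWZZ, our results assume a bounded envelope. We
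do not treat their Corollaries~1 and~2, which replace it by moment conditions
in fixed dimension.
\end{itemize}

\appendix

\section{Details of mathematical proofs}

We write $n=N_1$ and drop the subscript from $s_N$, $b_N$, $r_N$, $\lambda_N$
and $K_N$. The symbol $\lesssim$ hides a constant that does not depend on $N$,
and $N$ is taken large. The pair $(\ell,V)$ stands for either $(\ell_\rw,V_\rw)$
or $(\ell_\mscl,V_\mscl)$.

\subsection{A common form of the two estimators}\label{sec:common}

Let $t_i=g(x_i;\theta_\rt)$, $z_i=\dot g(x_i;\theta_\rt)$ and
$p_i=p(x_i;\theta_\rt)$. The $i$th summand of $\ell$ is a function of
$t=g(x_i;\theta)$, with derivative
\[
\psi_i(t)=k_i(t)\,(y_i-\nu_ie^{t-t_i}),\qquad
\nu_i=(1-y_i)\delta_i\,e^{t_i}/\pi_i .
\]
Here $k_i(t)=1/(1+e^t)$ for IPW and $k_i(t)=1/(1+e^t/\pi_i)$ for MSCL. We have
$\E(\nu_i\mid x_i)=p_i$ and $e^{t_i}/\pi_i\le Cc_N$, and $k_i$, $k_i'$, $k_i''$
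are bounded by one. Hence $m_i=y_i+\nu_i$ satisfies
\begin{equation}\label{eq:env}
m_i\lesssim1,\qquad \sum_i\E m_i=2n,\qquad
|\psi_i|+|\psi_i'|+|\psi_i''|\lesssim m_i\ \text{ on }[t_i-1,t_i+1].
\end{equation}

\paragraph{Moments.}
Put $L(u)=-\ell(\theta_\rt+u)/n=\sum_iL_i(u)$, and let
\[
S=-\nabla L(0)=\frac1n\sum_i\psi_i(t_i)z_i,\qquad
\hat H=\nabla^2L(0),\qquad H=\E\hat H,\qquad \Sigma=n\Var(S).
\]
Given $x_i$, the variables $\psi_i$, $-\psi_i'$ and $\psi_i^2$ at $t_i$ have
means $0$, $k_ip_i$ and $k_i^2p_i(1+e^{t_i}/\pi_i)$, where $k_i=k_i(t_i)$. Thus
$\E S=0$ and
\[
H=\frac{\E(k_ip_iz_i^{\otimes2})}{\E p_i},\qquad
\Sigma=\frac{\E\{k_i^2(1+e^{t_i}/\pi_i)p_iz_i^{\otimes2}\}}{\E p_i}.
\]
Up to factors $1+o(1)$ that are uniform in $x_i$, the ratio $p_i/\E p_i$ equals
$e^f/\mu$, the term $1+e^{t_i}/\pi_i$ equals $h$, and $k_i$ equals $1$ for IPW
and $1/h$ for MSCL. So $(\mu H_{(\cA)},\mu\Sigma_{(\cA)})$ is within $o(1)$ in
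operator norm of $(M,M_\rw)$ for IPW and of $(\Lambda,\Lambda)$ for MSCL. Now
$1\le h\lesssim1$, and $\mu$ is a diagonal entry of $M$. Therefore
$H_{(\cA)}$, $\Sigma_{(\cA)}$ and $V$ have eigenvalues bounded away from zero
and infinity, and
\begin{equation}\label{eq:pop}
\|H_{(\cA)}^{-1}\Sigma_{(\cA)}H_{(\cA)}^{-1}-V\|\to0,\qquad
\|Hv\|_\infty\lesssim\|v\|\quad(v\in\cE).
\end{equation}
The second bound holds because $H$ is positive semidefinite with a bounded
diagonal, so that $(Hv)_j^2\le H_{jj}\,v\tp Hv\lesssim\|v\|^2$.

\paragraph{Derivatives.}
Let $d=\sqrt s\,\lambda/(nb^\gamma)$. By the first two terms of
Assumption~\ref{a:new}, we can choose a nonrandom radius $R$ with
\[
\sqrt{s/n}+d=o(R),\qquad K\sqrt s\,R\to0.
\]
Let $\cB=\{u\in\cE:\|u\|\le R\}$ and $|v|_i=|z_i\tp v|+\|v\|$. Note that
$|v|_i\lesssim\|v\|_1$, and that $\|v\|_1\lesssim\sqrt s\|v\|$ on $\cE$. For
$u\in\cB$ and $v\in\cU$ we have $|g(x_i;\theta_\rt+u)-t_i|\le1$ and
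$|v\tp\dot g(x_i;\theta_\rt+u)|\le|z_i\tp v|+KR\le|v|_i$. The chain rule and
\eqref{eq:env} now give, for $q=2,3$ and scalar multiples $v_1,\ldots,v_q$ of
vectors in $\cU$,
\begin{equation}\label{eq:der}
|D^qL_i(u)[v_1,\ldots,v_q]|\lesssim\frac Kn\,m_i\,|v_1|_i\cdots|v_q|_i
\qquad(u\in\cB).
\end{equation}
In particular, by Taylor's formula,
\begin{equation}\label{eq:taylor}
|v\tp\{\nabla L(u)+S-\hat Hu\}|\lesssim\frac Kn\sum_im_i|v|_i|u|_i^2
\qquad(u\in\cB,\ v\in\cU).
\end{equation}

\subsection{Two lemmas}\label{sec:lemmas}

We use Nemirovski's inequality in the following form
\citep[Lemma~14.24]{buhlmann2011}; see also \citet{dumbgen2010}. For independent
bounded random vectors $(X_{i1},\ldots,X_{iJ})$,
\begin{equation}\label{eq:nem}
\E\max_{j\le J}\Big|\sum_i(X_{ij}-\E X_{ij})\Big|
\le\sqrt{8\log(2J)}\ \E\max_{j\le J}\Big(\sum_iX_{ij}^2\Big)^{1/2}.
\end{equation}
Let $A_i=\{\nabla^2L_i(0)\}_{(\cA)}$ and
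$\Gamma=\sup_{v\in\cU}n^{-1}\sum_im_i|v|_i^2$. Note that
$n^{-1}\sum_im_i\le\Gamma$.

\begin{lemma}\label{lem:avg}
\begin{enumerate}
\item[(a)] $\sum_i\E\|A_i\|_F^2\lesssim s^2/n$ and $\E\Gamma\lesssim1$.
\item[(b)] For nonrandom $v_1,\ldots,v_J\in\cU$,
\[
\E\max_j|v_j\tp S|\lesssim\sqrt{\log(2J)/n},\qquad
\E\max_{j,l}|\hat H_{jl}-H_{jl}|\lesssim\sqrt{\log(2p_N)/n}.
\]
\item[(c)] There is a constant $\kappa>0$ such that, with probability tending to
one, $\{\nabla^2L(u)\}_{(\cA)}\ge\kappa I$ for all $u\in\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries of $\nabla^2L_i(0)$ and of
$G_i=n^{-1}m_iz_{i(\cA)}^{\otimes2}$ are $O(m_i/n)$, and
$\sum_i\E m_i^2\lesssim n$. This gives the first bound, and also
$\E\|\sum_i(G_i-\E G_i)\|_F^2\lesssim s^2/n\to0$. The second bound follows
because $\|\sum_i\E G_i\|\lesssim\|M\|$ and
$\Gamma\lesssim n^{-1}\sum_im_i+\|\sum_iG_i\|$.

(b) Apply \eqref{eq:nem}. In both cases $\sum_iX_{ij}^2\lesssim\Gamma/n$ by
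\eqref{eq:env}.

(c) By \eqref{eq:der} with $q=3$ and by (a), uniformly on $\cB$,
\[
\|\{\nabla^2L(u)-H\}_{(\cA)}\|\lesssim
K\sqrt s\,R\,\Gamma+\Big\|\sum_i(A_i-\E A_i)\Big\|_F=o_P(1).\qedhere
\]
\end{proof}

Define the linear statistic $\tilde u\in\cE$ by
$\tilde u_{(\cA)}=H_{(\cA)}^{-1}S_{(\cA)}$, and identify $\cE$ with
$\mathbb{R}^{1+s}$. Then $\tilde u=\sum_i\zeta_i$, where the vectors
$\zeta_i=n^{-1}\psi_i(t_i)H_{(\cA)}^{-1}z_{i(\cA)}$ are independent, identically
distributed and centered, and
\begin{equation}\label{eq:lin}
\|\zeta_i\|\lesssim\sqrt s/n,\qquad \|\Var(\tilde u)\|\lesssim1/n,\qquad
\|\tilde u\|=O_P(\sqrt{s/n}).
\end{equation}
In particular, $\tilde u\in\cB$ with probability tending to one. The next lemma
says that $\tilde u$ nearly solves the likelihood equations of the true model.

\begin{lemma}\label{lem:res}
$\|\{\nabla L(\tilde u)\}_{(\cA)}\|=O_P(Ks/n)$.
\end{lemma}

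\begin{proof}
Take the supremum in \eqref{eq:taylor} over unit vectors $v\in\cE$. Since
$S_{(\cA)}=H_{(\cA)}\tilde u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
\|\{\nabla L(\tilde u)\}_{(\cA)}\|\lesssim\|(\hat H-H)_{(\cA)}\tilde u\|
+K\Gamma^{1/2}\Big(\frac1n\sum_im_i|\tilde u|_i^4\Big)^{1/2}.
\end{equation}

Consider the last term. By \eqref{eq:lin}, $|\zeta_l|_i\lesssim s/n$ for all $i$
and $l$. Given $(x_i,y_i,\delta_i)$, the variables $X_l=z_i\tp\zeta_l$, $l\ne i$,
are independent and centered, with total variance $O(s/n)$. The conditional
fourth moment of their sum is at most
$3(\sum_l\E X_l^2)^2+\sum_l\E X_l^4\lesssim(s/n)^2$. Hence
$\E\{n^{-1}\sum_im_i(z_i\tp\tilde u)^4\}\lesssim(s/n)^2$. Together with
$\|\tilde u\|^4=O_P(s^2/n^2)$, this shows that the last term of
\eqref{eq:split} is $O_P(Ks/n)$.

For the first term, write
\[
(\hat H-H)_{(\cA)}\tilde u
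=\sum_{i\ne l}(A_i-\E A_i)\zeta_l+\sum_iA_i\zeta_i-\frac1NH_{(\cA)}\tilde u .
\]
Two terms of the double sum are orthogonal unless they have the same index set
$\{i,l\}$, since otherwise some observation occurs in only one centered factor.
The mean squared norm of the double sum is therefore at most
$2\sum_i\E\|A_i\|_F^2\,\|\Var(\tilde u)\|\lesssim s^2/n^2$. For a unit vector
$v\in\cE$, \eqref{eq:der} and $|v|_i\ge1$ give
\[
\Big|v\tp\sum_iA_i\zeta_i\Big|\lesssim\frac Kn\sum_im_i|v|_i|\zeta_i|_i
\lesssim K\Gamma s/n.
\]
Finally, $\|H_{(\cA)}\tilde u\|/N=o_P(1/n)$ because $N\ge n$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ipw} and~\ref{thm:mscl}}\label{sec:main}

We must minimize $F=L+P$, where
$P(u)=(\lambda/n)\sum_{j\ge1}w_j|\beta_{\rt(j)}+u_j|$ and $u_0$ is the intercept
coordinate. With probability tending to one, $\tilde u\in\cB$, the conclusion of
Lemma~\ref{lem:avg}(c) holds, and $P$ is Lipschitz on $\cE$ with constant
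$c_0^{-\gamma}d$. We work on this event. There $F$ is strictly convex on the
compact ball $\cB$, so it has a unique minimizer $\hat u$ in $\cB$.

\paragraph{The comparison.}
By strong convexity of $L$,
\[
0\ge F(\hat u)-F(\tilde u)\ge\frac\kappa2\|\hat u-\tilde u\|^2
-\big(\|\{\nabla L(\tilde u)\}_{(\cA)}\|+c_0^{-\gamma}d\big)\|\hat u-\tilde u\|.
\]
Lemma~\ref{lem:res} and $Ks/\sqrt n\to0$ now yield
\begin{equation}\label{eq:key}
\|\hat u-\tilde u\|=o_P(n^{-1/2})+O_P(d).
\end{equation}
In particular, $\|\hat u\|=O_P(\sqrt{s/n}+d)=o_P(R)$. We show that
$\hat\theta=\theta_\rt+\hat u$ has all the stated properties.

\paragraph{Selection consistency.}
By \eqref{eq:pop}, each coordinate of $\tilde u$ and of $H\tilde u$ has the form
$v\tp S$ for a nonrandom $v\in\cE$ with $\|v\|\lesssim1$. So
Lemma~\ref{lem:avg}(b), \eqref{eq:key} and Assumption~\ref{a:rate} give
\begin{equation}\label{eq:active}
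\|\hat u\|_\infty=O_P\big(\sqrt{\log(2s)/n}+d\big)=o_P(b).
\end{equation}
Thus $\hat\beta$ has support $\cA$ with probability tending to one. Next, use
\eqref{eq:taylor} with coordinate vectors $v$, and then \eqref{eq:pop},
Lemma~\ref{lem:avg} and \eqref{eq:key}:
\begin{align*}
\|\nabla L(\hat u)\|_\infty
&\lesssim\|S\|_\infty+\|H\tilde u\|_\infty+\|\hat u-\tilde u\|
+\max_{j,l}|\hat H_{jl}-H_{jl}|\,\|\hat u\|_1+K\Gamma\|\hat u\|^2\\
&=O_P\big(\sqrt{\log(2p_N)/n}+d\big).
\end{align*}
Here we used $\|\hat u\|_1\le1$ and
$K\|\hat u\|^2=O_P(Ks/n+Kd^2)=o_P(n^{-1/2}+d)$. By Assumption~\ref{a:rate} and
the last term of Assumption~\ref{a:new}, the bound is $o_P(\lambda r^\gamma/n)$.
Since $\max_{j\in\cA^c}w_j^{-1}=O_P(r^{-\gamma})$, with probability tending to
one we have
\[
|\partial_jL(\hat u)|<\lambda w_j/n\qquad\text{for all }j\in\cA^c .
\]
By continuity, these inequalities persist in a small ball of
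$\mathbb{R}^{1+p_N}$ centered at $\hat u$. Because $\|\hat u\|<R$, we can choose
this ball so that its projection on $\cE$ lies in $\cB$. Let $u$ be in the ball
and let $u'$ be its projection. The mean value theorem gives $F(u)>F(u')$ unless
$u=u'$, and $F(u')>F(\hat u)$ unless $u'=\hat u$. So $\hat u$ is a strict local
minimizer of $F$ on the whole space. If $\ell$ is concave, then $F$ is convex
and $\hat u$ is its unique global minimizer.

\paragraph{Asymptotic normality.}
Condition \eqref{eq:bias} says that $\sqrt n\,d\to0$, so \eqref{eq:key} gives
\[
\sqrt n\,e_N\tp V^{-1/2}\hat u_{(\cA)}
=\sum_i\sqrt n\,e_N\tp V^{-1/2}\zeta_i+o_P(1).
\]
The summands are independent and centered. By \eqref{eq:lin} they are bounded by
$O(\sqrt{s/n})=o(1)$, and by \eqref{eq:pop} their total variance tends to one.
Lindeberg's theorem completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}

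The middle term of Assumption~\ref{a:new} is $K\sqrt s\,b$ times the last term
of Assumption~\ref{a:rate}, so it tends to zero whenever $K\sqrt s\,b$ is
bounded.

In (a), $K$, $s$ and $b$ are bounded, and $n\to\infty$ by
Assumption~\ref{a:rate}. Consistency of the pilot lets us enlarge $r$ so that
$r\to\infty$. Hence Assumption~\ref{a:new} holds.

In (b), $\ell$ is concave and $K=1$. Also
$sb^2\le\|\beta_\rt\|^2\le C\,\E(e^ff^2)\lesssim1$, because $t^2e^t$ is bounded
on $(-\infty,\log C]$. Finally,
$\sqrt s/(br)^\gamma=\sqrt n\,d\cdot\sqrt n/(\lambda r^\gamma)$, which tends to
zero under \eqref{eq:bias} and Assumption~\ref{a:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

The gradient of $u\mapsto e^{-\alpha_\rt}p(x;\theta_\rt+u)$ along $\cE$ is
$e^f\dot g_{(\cA)}+o(1)$, uniformly in $x$ and $u\in\cB$. By
Theorem~\ref{thm:ipw} and the Cram\'er--Wold device,
$\sqrt n\,\hat u_{(\cA)}\cvd\mu^{1/2}M^{-1}M_\rw^{1/2}Z$. Hence
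\[
ne^{-2\alpha_\rt}\,\mathrm{MSPE}(\hat\theta_\rw)
=n\,\hat u_{(\cA)}\tp\Omega\,\hat u_{(\cA)}+o_P(1)
\]
has the stated limit. The mean of the limit is
$\mathrm{tr}(\Omega V_\rw)=\mu\,\mathrm{tr}(\Omega M^{-1})+c\mu\,\E(a^2/\varphi)$.
The Cauchy--Schwarz inequality gives $\E(a^2/\varphi)\,\E\varphi\ge(\E a)^2$,
with equality for $\varphi=a/\E a$. \qed

\section{Details of the counterexamples}\label{sec:examples}

This appendix proves Proposition~\ref{prop:false}; none of it is needed for the
theorems. Throughout, $\rho=1$, $\varphi\equiv1$ and $\gamma=1$, so $c=0$. The
pilot is nonrandom, equal to $\beta_\rt$ on $\cA$ and to $1/r$ on $\cA^c$.
Besides those in Assumption~\ref{a:rate}, the rate conditions of WWZZ are
\[
\frac{\sqrt s\log n}{n}\to0,\qquad \frac{\sqrt s\,\lambda}{\sqrt n}\to0,\qquad
\alpha_\rt\ge C'\log\frac{\max(s,\log p_N)}{N}
\]
for a constant $C'$. In each example, substitution verifies all of them with
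$C'=1$.

\subsection{Weak signals: parts (a) and (b)}

Let $x=(\xi_1,\xi_2,\xi_1+\xi_3)\tp$, where the $\xi_j$ are independent
symmetric signs. Take $e^{\alpha_\rt}=N^{-1/2}$ and $\beta_\rt=(b,b,0)\tp$ with
$b=N^{-1/10}$, so that $n\sim b^{-5}$. Choose
\[
\text{(a)}\quad\lambda=b^{-3/2},\ r=b^{-2};\qquad\qquad
\text{(b)}\quad\lambda=b^{-2},\ r=1/(2b).
\]
Then $H_{(\cA)}$, $\Sigma_{(\cA)}$ and $V$ tend to $I$, and the last row of $H$
tends to $(0,1,0,2)$. Put $\tau=\lambda/(nb)$. The proof above does not use the
last term of Assumption~\ref{a:new} until after \eqref{eq:active}. So in both
cases $\|\hat u\|=O_P(\tau)$, and with probability tending to one $\hat u$ is
interior to $\cB$ and both active estimates are positive. Stationarity gives
$\{\nabla L(\hat u)\}_{(\cA)}=-\tau(0,1,1)\tp$, and \eqref{eq:taylor} gives
$\nabla L(\hat u)=-S+H\hat u+o_P(\tau)$. Therefore
\[
\hat u_1=S_1-\tau+o_P(\tau),\qquad
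\partial_3L(\hat u)=S_1-S_3-\tau+o_P(\tau).
\]
In (a), Assumption~\ref{a:new} holds, so $\theta_\rt+\hat u$ is the global
maximizer. Since $\sqrt n\,\tau\to1$, we get $\sqrt n\,\hat u_1\cvd\Nor(-1,1)$.

In (b), $\sqrt n\,\tau\to\infty$, so $|\partial_3L(\hat u)|=\tau\{1+o_P(1)\}$.
This exceeds $\lambda w_3/n=\tau/2$, so $\hat u$ does not minimize $F$. By
convexity, $\hat u$ is the only possible minimizer in $\cE$. Hence the third
variable is selected with probability tending to one.

\subsection{Many active variables: parts (c) and (d)}

Let $W$ be the Sylvester--Hadamard matrix of order $m=4^k$. Its entries are
$\pm1$, $WW\tp=mI$, and its first column consists of ones. The $k$-fold
Kronecker power $v$ of $(1,1,1,-1)\tp$ satisfies $Wv=\sqrt m\,v$. Let $(1,x\tp)$
be a uniformly chosen row of $W$, and let $\beta_\rt$ be $bv$ without its first
entry, where $b=m^{-2/3}$. Then $s=m-1$ and $|f|\le b(\sqrt m+1)\to0$, so $M$
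and $V$ are $I+o(1)$ in operator norm. We work along the sequence $N=m^8$, with
$\lambda=b/m$.

\paragraph{Part (c).}
Take $e^{\alpha_\rt}=m^{-6}$, so that $n\sim m^2$. There are no inactive
variables, so $r$ can be arbitrarily large. Let $Y_l$ count the ones observed
with row $l$. Let $\eta_l$ be its mean given the covariates, let $\hat\eta_l$ be
its fitted mean, and put $T_l=Y_l/\eta_l-1$. In probability, $\eta_l/m\to1$
uniformly in $l$. Given the covariates, the $Y_l$ are independent binomials, so
the $T_l$ are centered with variances $\{1+o(1)\}/\eta_l$ and fourth moments
$O(\eta_l^{-2})$. The inequalities of Markov and Chebyshev and Lyapunov's theorem
give
\[
\max_l|T_l|=o_P(1),\qquad\sum_lT_l^2=1+o_P(1),\qquad\sum_lT_l\cvd\Nor(0,1).
\]
The optimality conditions imply $\|W\tp(Y-\hat\eta)\|_\infty\le\lambda/b=1/m$,
and hence $\max_l|Y_l-\hat\eta_l|\le1/m$. The intercept is the average of the
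$m$ log odds, and all true and fitted probabilities are uniformly
$O_P(m^{-6})$. Thus
\begin{equation}\label{eq:intercept}
m(\hat\alpha-\alpha_\rt)=\sum_l\log(\hat\eta_l/\eta_l)+o_P(1).
\end{equation}
The right side equals $\sum_lT_l-\frac12\sum_lT_l^2+o_P(1)$, which converges to
$\Nor(-1/2,1)$. Take $e_N$ proportional to the first column of $V^{1/2}$.

\paragraph{Part (d).}
Take $e^{\alpha_\rt}=m^{-6-\epsilon}$, so that $n\sim m^{2-\epsilon}$, and add
one inactive covariate $x_{(m)}$. With probability $1/2$ it equals one and all
other covariates are zero. Otherwise it equals zero and the others are drawn as
before. The eigenvalues of $M$ remain bounded away from zero and infinity.
Choose $r$ so that $\lambda r=m^{1-\epsilon/4}$.

By the optimality conditions, the observed and fitted counts in the new cell
differ by at most $\lambda r$. The intercept equation then gives
$|\sum_l(Y_l-\hat\eta_l)|\le\lambda r$, and the other coordinates of
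$W\tp(Y-\hat\eta)$ are still at most $1/m$ in absolute value. So
$\max_l|Y_l-\hat\eta_l|\le(\lambda r+1)/m$. Now $\eta_l\sim m^{1-\epsilon}/2$,
and the same moment bounds give $\max_l|T_l|=o_P(1)$,
$\sum_lT_l=O_P(m^{\epsilon/2})$ and $\sum_lT_l^2=\{2+o_P(1)\}m^\epsilon$. By
\eqref{eq:intercept},
\[
m(\hat\alpha-\alpha_\rt)=\sum_l\log(1+T_l)+O_P(m^{3\epsilon/4})
=-\{1+o_P(1)\}m^\epsilon .
\]
On the other hand, the fit in the new cell gives
\[
m(\hat\alpha+\hat\beta_{(m)}-\alpha_\rt)=O_P\{m(\sqrt n+\lambda r)/n\}
=O_P(m^{3\epsilon/4}).
\]
Hence $\hat\beta_{(m)}\ne0$ with probability tending to one.

\subsection{A nonconcave likelihood: part (e)}

Let $x$ be uniform on $[0,2\pi]^3$ and
$f(x;\beta)=\sum_{j=1}^3\cos(x_{(j)}-\beta_{(j)})$. Take
$\beta_\rt=(2\pi,2\pi,0)\tp$, $e^{\alpha_\rt}=N^{-1/2}$, $\lambda=1$ and $r=N$.
The derivatives are bounded, and
$\E\{\dot g^{\otimes2}(x;\theta)\}=\mathrm{diag}(1,\frac12,\frac12,\frac12)$ for
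every $\theta$. The likelihood has period $2\pi$ in $\beta_{(1)}$, while the
penalty increases strictly with $|\beta_{(1)}|$. Every global maximizer
therefore has $|\hat\beta_{(1)}|\le\pi$, and is inconsistent. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics} \textbf{4}, 384--414.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for
High-Dimensional Data}. Springer.

\bibitem[D\"umbgen et~al.(2010)]{dumbgen2010}
D\"umbgen, L., van de Geer, S., Veraar, M., and Wellner, J. (2010).
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}
\textbf{117}, 138--160.

\bibitem[Fan and Li(2001)]{fanli2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American Statistical
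Association} \textbf{96}, 1348--1360.

\bibitem[Fan and Lv(2011)]{fanlv2011}
Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
NP-dimensionality. \emph{IEEE Transactions on Information Theory} \textbf{57},
5467--5484.

\bibitem[Geyer(1994)]{geyer1994}
Geyer, C.~J. (1994). On the asymptotics of constrained M-estimation.
\emph{Annals of Statistics} \textbf{22}, 1993--2010.

\bibitem[Hjort and Pollard(2011)]{hjort2011}
Hjort, N.~L. and Pollard, D. (2011). Asymptotics for minimisers of convex
processes. arXiv:1107.3806.

\bibitem[Huang et~al.(2008)]{huang2008}
Huang, J., Ma, S., and Zhang, C.-H. (2008). The iterated lasso for
high-dimensional logistic regression. Technical report, University of Iowa.

\bibitem[Knight and Fu(2000)]{knight2000}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators.
\emph{Annals of Statistics} \textbf{28}, 1356--1378.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
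Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Portnoy(1988)]{portnoy1988}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential
families when the number of parameters tends to infinity. \emph{Annals of
Statistics} \textbf{16}, 356--366.

\bibitem[van de Geer et~al.(2011)]{geer2011}
van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The adaptive and the
thresholded Lasso for potentially misspecified models (and a lower bound for the
Lasso). \emph{Electronic Journal of Statistics} \textbf{5}, 688--749.

\bibitem[Wainwright(2009)]{wainwright2009}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory} \textbf{55}, 2183--2202.

\bibitem[Wang(2020)]{wang2020}
Wang, H. (2020). Logistic regression for massive data with rare events.
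\emph{International Conference on Machine Learning}, 9829--9836.

\bibitem[Wang et~al.(2021)]{wang2021}
Wang, H., Zhang, A., and Wang, C. (2021). Nonuniform negative sampling and log
odds correction with rare events data. \emph{Advances in Neural Information
Processing Systems} \textbf{34}.

\bibitem[Wang et~al.(2024)]{wang2024}
Wang, J., Wang, H., and Zhang, H.~H. (2024). Scale-invariant optimal sampling
for rare-events data and sparse models. \emph{Advances in Neural Information
Processing Systems} \textbf{37}.

\bibitem[Wang et~al.(2026a)]{wwzz}
Wang, J., Wang, H., Zhang, Q., and Zhang, H.~H. (2026a). Scale-invariant optimal
sampling for rare-events data with sparse models. arXiv:2608.22597.

\bibitem[Wang et~al.(2026b)]{wang2026si}
Wang, M., Jiang, R., and Yu, K. (2026b). Optimal subsampling with variable
selection for single-index models. arXiv:2612.08552.

\bibitem[Zou(2006)]{zou2006}
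Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of
the American Statistical Association} \textbf{101}, 1418--1429.

\end{thebibliography}

\end{document}
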